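\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\Est}{\textnormal{\textsc{Est}}}
\newcommand{\Gate}{\textnormal{\textsc{Gate}}}
\newcommand{\GElim}{\textnormal{\textsc{Gated-Elim}}}
\newcommand{\TElim}{\textnormal{\textsc{Tilted-Elim}}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}

\title{Quantum Multi-Armed and Linear Bandits:\\ Bounded Regret over an Infinite Horizon}
\author{Claude}
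\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quantum multi-armed bandits (QMAB) and quantum linear bandits (QLB), in which each round grants one call to the reward oracle of a classically chosen action.
Minimax expected regret is known to grow like $\log T$, and existing worst-case high-probability bounds also diverge with the horizon $T$.
We show that at any fixed confidence level the regret can be kept bounded forever, with a bound that does not depend on the gaps.
For QMAB with $K$ arms, the least total regret over an infinite horizon that can be guaranteed with probability $1-\delta$ is $\Theta(K\log(1/\delta))$.
For QLB with actions in $\{-M,\ldots,M\}^d$ and an arbitrary real parameter, it is $d^{3/2}\log(2M)$, up to factors polylogarithmic in $d$, $\log M$ and $1/\delta$.
The bit length of the actions thus takes the place of $\log T$.
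In particular, every combinatorial action set in $\{0,1\}^d$ admits total regret $\widetilde O(d^{3/2})$.
Both algorithms use a coherent two-arm test that never errs on a tie, so that error probabilities are summable over infinitely many scales.
The linear algorithm also follows a path of tilted experimental designs, whose total cost is controlled by the volume and the number of flags of a lattice polytope.
The linear lower bound uses a multiscale instance and holds with constant probability.
\end{abstract}

\section{Introduction}

In a stochastic bandit problem, a learner picks an action $a_t$ in each round and pays its gap $\Delta(a_t)$, the amount by which its mean reward falls short of the best mean.
The regret after $T$ rounds is $R(T)=\sum_{t\le T}\Delta(a_t)$.
A multi-armed bandit has $K$ unrelated actions.
In a linear bandit, actions are vectors $x\in\cA\subseteq\mathbb R^d$ with means $x^\top\theta$.
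With classical feedback, worst-case regret grows at least like $\sqrt T$ in both problems.

In the model of \citet{wan}, a round provides one call to a unitary encoding the reward distribution of the chosen action, or to its inverse.
They obtained regret polylogarithmic in $T$ and asked whether the dependence on $T$ can be removed.
For expected regret it cannot.
\citet{llla} proved that the minimax expected regret of QMAB is $\Theta(K\log(1+T/K))$, and \citet{lllb} proved a lower bound of $\Omega(d^{3/2}\log(1+T/d^{3/2}))$ for QLB on a spherical cap.

The QMAB lower bound is driven by a failure event whose probability vanishes as $T$ grows, so it leaves the behavior of a typical run open.
The known worst-case high-probability bounds also diverge, like $\log\log T$ for QMAB and like $\log T\log\log T$ for QLB.
There is a natural obstacle to removing this growth.
A gap may lie at any of $\log T$ dyadic scales, and each scale is another opportunity to discard the best action.
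In classical sequential testing this cost is unavoidable, by the law of the iterated logarithm \citep{farrell}.
We ask the following question.
\begin{quote}
Is there a policy whose total regret over infinitely many rounds is, with probability $0.99$, at most a fixed number that is the same for all reward distributions?
\end{quote}
We prove that there is, and determine this number for multi-armed bandits and, up to logarithmic factors, for linear bandits with integer actions.

\subsection{Our Results}

Write $R(\infty)=\sum_{t\ge1}\Delta(a_t)$.
For $T\le\infty$, the \emph{minimax $\delta$-regret} is the infimum of the numbers $B$ for which some policy has $\Pr[R(T)>B]\le\delta$ on every instance.

\begin{theorem}[QMAB; see Theorems~\ref{thm:mab-lb} and~\ref{thm:mab-ub}]
For all $K\ge2$, $1\le T\le\infty$ and $0<\delta\le1/6$, the minimax $\delta$-regret of QMAB is $\Theta(\min\{T,K\log(1/\delta)\})$.
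The algorithm attaining it does not use $T$.
\end{theorem}

Taking $\delta$ of order $K/T$ recovers the optimal expected regret.
For linear bandits, the entire factor $\log T$ is replaced by the bit length of the actions.
Below, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(d\log(2dM)/\delta)$.
They hide no dependence on $T$ or on the gaps.

\begin{theorem}[QLB upper bound; see Theorem~\ref{thm:lin-ub}]
For every $\cA\subseteq\{-M,\ldots,M\}^d$, there is a policy that has $R(\infty)=\widetilde O(d^{3/2}\log(2M))$ with probability at least $1-\delta$, for every real parameter $\theta$ giving means in $[0,1]$.
\end{theorem}

\begin{theorem}[QLB lower bound; see Theorem~\ref{thm:lin-lb}]
For every $M\ge1$ and every $d$ above a universal constant, there is $\cA\subseteq\{0,\ldots,M\}^d$ on which every policy has $R(\infty)=\Omega(d^{3/2}\log(2M))$ with probability at least $1/2$ on some instance.
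\end{theorem}

The case $M=1$ contains paths, matchings, spanning trees, and all other combinatorial action sets with bandit feedback.
In the worst case over such sets, playing forever costs no more than the first $O(d^{3/2})$ rounds, up to logarithmic factors.
Table~\ref{tab} summarizes the bounds.

\begin{table}[t]
\centering
\caption{Worst-case regret with probability $1-\delta$. The last two rows are for $T=\infty$.}
\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
& QMAB & QLB, $\cA\subseteq\{0,1\}^d$ & QLB, $\cA\subseteq\{-M,\ldots,M\}^d$\\
\midrule
Earlier upper bounds$^\dagger$ & $O(K\log\frac{K\log T}{\delta})$ & $O(d^{3/2}\log T\log\frac{d\log T}{\delta})$ & $O(d^{3/2}\log T\log\frac{d\log T}{\delta})$\\[2pt]
Upper (Sections~\ref{sec:mab}, \ref{sec:lin}) & $O(K\log\frac1\delta)$ & $\widetilde O(d^{3/2})$ & $\widetilde O(d^{3/2}\log(2M))$\\[2pt]
Lower (Section~\ref{sec:lb}) & $\Omega(K\log\frac1\delta)$ & $\Omega(d^{3/2})$ & $\Omega(d^{3/2}\log(2M))$\\
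\bottomrule
\end{tabular}

\smallskip
{\footnotesize $^\dagger$\,\citet[Theorem~1]{wan} and \citet[Corollary~5.7]{llla}.}
\end{table}

\subsection{Technical Overview}

\paragraph{Testing for a tie.}
Queries to two arms $a,b$ can be interleaved to build a unitary in which $z=\mu(a)-\mu(b)$ appears as an amplitude.
Amplifying it for $\tau$ steps detects a difference $|z|\ge1/\tau$, but reports a difference with probability only $O(\tau^2z^2)$.
The sum of these probabilities over all dyadic $\tau\le1/|z|$ is bounded independently of $z$.
Our algorithms discard actions only after this test, which we call a gate, has fired.

\paragraph{QMAB upper bound.}
With a union bound over arms, gating would give $K\log(K/\delta)$.
To remove $\log K$, we split the arms into random blocks and gate each block separately against a pivot.
The pivot is nearly optimal, and its expected gap is at most twice that of a random active arm.
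The probability of losing the best arm in a phase is then bounded by a small multiple of that phase's regret.
A single sum therefore controls both regret and failure probability.

\paragraph{QLB upper bound.}
The gaps of an integer action set occupy only $\widetilde O(d\log(2M))$ dyadic scales, and the gate passes over the others at little cost.
A standard design costs $d^{3/2}$ per scale, which would give a bound of order $d^{5/2}$.
We reduce the amortized cost per scale to $\widetilde O(\sqrt d)$.
To do so we tilt the design toward actions believed to have small gaps.
The cost of a tilted design is bounded by two terms.
The first is the decrease in the logarithmic volume of the active set, which telescopes because the actions are integral.
The second is the squared error of the estimated gaps.
Every gap function is a nonnegative combination of slack functions along one chain of faces of $\operatorname{conv}(\cA)$, and there are only $(2dM)^{O(d)}$ chains.
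Exponential weights over these chains makes the squared errors at all scales sum to $\widetilde O(d\log(2M))$.

\paragraph{Lower bounds.}
The QMAB bound follows from the point-versus-interval testing lemma of \citet{llla}.
For QLB we use a discretized paraboloid whose peak is a sum of independent vectors at geometrically decreasing scales.
Given all other vectors, the means are affine in the remaining one.
A Fisher information inequality of \citet{lllb}, applied to a truncated policy, then shows that each scale is expensive with probability at least $3/4$.

\subsection{Related Work}

\paragraph{Quantum bandits.}
The closest works are \citet{wan} and \citet{llla,lllb}.
\citet{hu} also prove logarithmic lower bounds on expected regret, and show that keeping quantum memory between estimation stages does not improve the minimax expected QMAB rate.
Our algorithms keep a quantum state while alternating between two arms, which all of these models permit.
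\citet{hikima} treat kernelized rewards.
We know of no earlier regret bound in this model that is independent of both the horizon and the gaps.

\paragraph{Classical bandits and experimental design.}
Classical regret can be bounded in $T$ with high probability, but the bound diverges as the gaps shrink \citep{abbasi}.
The iterated logarithm in best-arm identification is studied by \citet{jamieson} and \citet{chenli}.
Our pivot tournament follows \citet{feige} and \citet{evendar}.
Tilted designs are the log-determinant barrier distributions of \citet{foster}, which extend the designs of \citet{kw}; see also \citet{wagenmaker}.
Our analysis of exponential weights uses the tempering method of \citet{zhang}.

\paragraph{Strongly polynomial algorithms.}
Our linear bound depends on the encoding of the feasible set and not on the objective, as in \citet{tardos} and \citet{franktardos}.
The bound on the number of scales is a version of a lemma of Goemans \citep[see][]{radzik}.
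Counting faces of lattice polytopes by volume is a classical technique \citep[see][]{ziegler}.

\section{Preliminaries}

\paragraph{Model.}
Action $a$ has a reward $y_a:\Omega\to[0,1]$ on a finite probability space $(\Omega,P_a)$, with mean $\mu(a)$.
Its oracle is a unitary with
\[
\mathcal O_a|0\rangle=\sum_{\omega\in\Omega}\sqrt{P_a(\omega)}\,|\omega\rangle|y_a(\omega)\rangle .
\]
In round $t$, a policy classically selects $a_t$ and makes at most one call to $\mathcal O_{a_t}$ or $\mathcal O_{a_t}^\dagger$.
It may keep a finite-dimensional quantum state between rounds, and apply to it operations and measurements that do not depend on the instance.
The gap of $a$ is $\Delta(a)=\max_b\mu(b)-\mu(a)$.
In QMAB the actions are $1,\ldots,K$.
In QLB they form a known finite set $\cA\subseteq\mathbb Z^d$, and $\mu(x)=x^\top\theta\in[0,1]$ for an unknown $\theta\in\mathbb R^d$.
We put no constraint on the norm of $\theta$, so rescaling covers action sets with fixed-point coordinates.
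Logarithms are natural unless a base is shown, and implied constants are universal.

\paragraph{Quantum subroutines.}
Follow $\mathcal O_a$ by a rotation of an ancilla controlled by the reward.
This gives a one-query unitary $\mathcal V_a$ and a known projection $\Pi$ with $\|\Pi\mathcal V_a|0\rangle\|^2=\mu(a)$.
For a known unitary $Z$, controlled versions of $\mathcal V_aZ\mathcal V_a^\dagger$ and $\mathcal V_a^\dagger Z\mathcal V_a$ take two ordinary queries, since only $Z$ needs a control \citep[Remark~2.5]{llla}.

Our mean estimator is a variant of those of \citet{vanapeldoorn} and \citet{lllb}.
We need a form whose overhead does not grow with the precision, and prove it in Appendix~\ref{app:est}.

\begin{lemma}[Mean estimation]\label{lem:est}
For $\tau\ge1$ and $\eta\in(0,1/2]$, there is a procedure $\Est(a,\tau,\eta)$ that selects $a$ in $O(\tau\log(1/\eta))$ rounds.
Its output $y$ can be coupled with a variable $y^\circ$ such that
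\[
\Pr[y\ne y^\circ]\le\eta,\qquad \E y^\circ=\mu(a),\qquad |y^\circ-\mu(a)|\le1/\tau .
\]
\end{lemma}

We call an output \emph{accurate} if $|y-\mu(a)|\le1/\tau$.
The gate combines a linear combination of unitaries \citep{childs} with amplitude amplification \citep{bhmt}.

\begin{lemma}[Gate]\label{lem:gate}
For $\tau\ge1$ and an integer $L\ge1$, there is a procedure $\Gate(a,b,\tau,L)$ that selects each of $a,b$ in $O(\tau L)$ rounds and either fires or stays silent.
With $z=\mu(a)-\mu(b)$,
\[
\Pr[\text{fires}]\le30L\tau^2z^2,
\qquad
\Pr[\text{silent}]\le\exp\bigl(-L\min\{1,\tau^2z^2\}\bigr).
\]
\end{lemma}

\begin{proof}
Let $B_a=\mathcal V_a^\dagger(2\Pi-I)\mathcal V_a$, so that $\langle0|B_a|0\rangle=2\mu(a)-1$.
With $\mathsf H$ the Hadamard gate, the unitary
\[
U=(\mathsf H\otimes I)\bigl(|0\rangle\langle0|\otimes B_a-|1\rangle\langle1|\otimes B_b\bigr)(\mathsf H\otimes I)
\]
takes two queries to $a$ followed by two to $b$, and $\langle0|U|0\rangle=z$.
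Let $\alpha=\arcsin|z|$.
For odd $m$, amplitude amplification with $m$ uses of $U^{\pm1}$ yields the all-zero outcome with probability $\sin^2(m\alpha)\le m^2z^2$.
A trial does this once for each power of three $m\le\tau$, and succeeds if that outcome ever occurs.
It takes $O(\tau)$ rounds and succeeds with probability at most $\frac98\tau^2z^2$.

Let $m\ge1$ be the largest power of three with $m\le\tau$ and $m\alpha\le\pi/2$.
Then $m\alpha\ge\min\{\tau|z|/3,\pi/6\}$, so $\sin(m\alpha)\ge\frac2\pi m\alpha\ge\frac15\min\{1,\tau|z|\}$.
The gate runs $25L$ independent trials and fires if any succeeds.
\end{proof}

\section{Lower Bounds}\label{sec:lb}

All instances in this section use the canonical Bernoulli oracles of \citet{llla}.
For mean $\mu$, this oracle rotates the span of $|00\rangle$ and $|11\rangle$ by $\arcsin\sqrt\mu$ and fixes the orthogonal complement.

\subsection{A QMAB Lower Bound}

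\begin{theorem}[QMAB lower bound]\label{thm:mab-lb}
For $K\ge2$, $1\le T\le\infty$ and $0<\delta\le1/6$, the minimax $\delta$-regret is $\Omega(\min\{T,K\log(1/\delta)\})$.
\end{theorem}

\begin{proof}
We use Lemma~3.3 of \citet{llla}, which states the following for a universal $c_0>0$.
Suppose a test makes at most $q$ queries to a canonical oracle, outputs \emph{alternative} with probability at most $1/3$ at mean $5/12$, and outputs \emph{baseline} with probability at most $\delta\le1/6$ at every mean in $[7/12,2/3]$.
Then $q\ge c_0\log(1/\delta)$.

It suffices to treat finite $T$.
Suppose that a policy has $\Pr[R(T)>B]\le\delta$ on all instances, where $B<T/24$.
Give arm $1$ mean $1/2$ and the others mean $5/12$, and let $N_i$ count the selections of arm $i$.
With probability at least $1-\delta$ we have $\sum_{i\ge2}N_i\le12B$.
On this event, at most $(K-1)/6$ arms $i\ge2$ have $N_i>q:=\min\{12B,72B/(K-1)\}$.
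Hence some $i\ge2$ has $\Pr[N_i>q]\le\delta+1/6\le1/3$.

Use the unknown oracle as arm $i$ and simulate the policy.
Stop and output \emph{alternative} when $N_i$ is about to exceed $q$; if this never happens, output \emph{baseline}.
If the unknown mean is in $[7/12,2/3]$, the output \emph{baseline} implies $R(T)\ge(T-q)/12>B$, so it has probability at most $\delta$.
Therefore $72B/(K-1)\ge q\ge c_0\log(1/\delta)$.
\end{proof}

\subsection{A QLB Lower Bound in Terms of Bit Length}

\begin{theorem}[QLB lower bound]\label{thm:lin-lb}
There are universal constants $c,d_0>0$ with the following property.
For integers $d\ge d_0$ and $M\ge1$, and for $9d^{3/2}\le T\le\infty$, there is $\cA\subseteq\{0,\ldots,M\}^d$ such that every policy has an instance on $\cA$ with
\[
\Pr\Bigl[R(T)\ge c\,d^{3/2}\min\bigl\{\log(2M),\log(T/d^{3/2})\bigr\}\Bigr]\ge\frac12 .
\]
\end{theorem}

For a density $p$ on $\mathbb R^m$, let $\mathcal I(p)=4\int\nabla\sqrt p\,(\nabla\sqrt p)^\top$ be its Fisher information matrix.
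Let $p_0(z)=\prod_{i\le m}\cos^2(\pi z_i/2)$ on $[-1,1]^m$, so that $\mathcal I(p_0)=\pi^2I$.
We use the following special case of a result of \citet{lllb}.
The constant $3$ is valid because the canonical oracle has derivative in $\mu$ of norm at most $3/2$ on a neighborhood of $[1/4,3/4]$.

\begin{lemma}[{\citealp[Lemma~3.2]{lllb}}]\label{lem:fisher}
Let $z\sim p_0$, and let each of finitely many actions $x$ have a canonical oracle with mean $b_x+a_x^\top z\in[1/4,3/4]$.
For any protocol with a fixed finite number of rounds, there is a refinement $Y$ of its classical record such that the posterior density $p_Y$ of $z$ satisfies
\[
\E\tr\sqrt{\mathcal I(p_Y)}\le\pi m+3\sum_t\bigl(\E\|a_{x_t}\|_2^2\bigr)^{1/2}.
\]
Here $a_{x_t}$ is taken to be $0$ in rounds without a query.
\end{lemma}

We first turn this into a bound on the probability of estimating $z$ well.
Fix $\gamma=e^{-16}/3$.

\begin{lemma}[Small-ball bound]\label{lem:smallball}
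In the setting of Lemma~\ref{lem:fisher}, suppose that $\sum_t(\E\|a_{x_t}\|_2^2)^{1/2}\le6m$.
Then any output $\widehat z$ of the protocol satisfies $\Pr[\|\widehat z-z\|_2^2\le2\gamma^2m]\le1/4$.
\end{lemma}

\begin{proof}
Let $h$ denote differential entropy.
Stam's inequality in matrix form \citep[see][]{dembo} states that $h(p)\ge\frac m2\log(2\pi e)-\frac12\log\det\mathcal I(p)$.
By the AM--GM inequality, $\frac12\log\det\mathcal I\le m\log(\tr\sqrt{\mathcal I}/m)$.
Lemma~\ref{lem:fisher} and Jensen's inequality give
\[
h(z\mid Y)\ge\tfrac m2\log(2\pi e)-m\log22\ge-2m .
\]
Let $\varrho$ be the probability in the statement.
A ball of radius $\gamma\sqrt{2m}$ has volume at most $(6\gamma)^m$, and $[-1,1]^m$ has volume $2^m$.
Conditioning on whether $z$ lies in that ball around $\widehat z$ gives
\[
h(z\mid Y)\le\log2+\varrho m\log(6\gamma)+(1-\varrho)m\log2 .
\]
Hence $16\varrho=\varrho\log(1/(3\gamma))\le2+2\log2<4$.
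\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin-lb}]
\textbf{Hard instances.}
Let $k=\lceil1/\gamma\rceil$ and $d_0=18k^2+1$, and set
\[
m=\Bigl\lfloor\frac{d-1}{18k^2}\Bigr\rfloor,\quad
H=\lceil m^{3/2}\rceil,\quad
J=\max\bigl\{1,\lfloor\log_9\min\{M,T/d^{3/2}\}\rfloor\bigr\},\quad
N=3^Jk .
\]
Actions are indexed by $v\in\{0,1/N,\ldots,1\}^m$.
The action for $v$ has features $1$, $Nv_i$ and $(Nv_i)^2$ for $i\le m$.
Each nonconstant feature is an integer between $0$ and $N^2\le9k^2M$, and we write it as a sum of $9k^2$ coordinates in $\{0,\ldots,M\}$.
After padding with zeros, this defines $\cA\subseteq\{0,\ldots,M\}^d$.

Draw $z_1,\ldots,z_J$ independently from $p_0$.
Let $\rho_j=3^{-j}$ and $u=\frac12\mathbf1+\sum_j\rho_jz_j\in[0,1]^m$.
With $Q(v)=\|v-u\|_2^2/m$, set
\[
\mu(v)=\frac12-\frac{Q(v)}4+\frac1{4m}\sum_{j=1}^J\rho_j^2\|z_j\|_2^2\in\Bigl[\frac14,\frac34\Bigr].
\]
This is linear in the features.
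Rounding $u$ to the grid shows that
\begin{equation}\label{eq:gap}
\Delta(v)\ge\tfrac14\bigl(Q(v)-\tfrac1{4N^2}\bigr).
\end{equation}
Let $u_{-j}=u-\rho_jz_j$.
When all $z_i$ with $i\ne j$ are fixed, $\mu(v)$ is affine in $z_j$ with coefficient $a_v=\frac{\rho_j}{2m}(v-u_{-j})$, and
\begin{equation}\label{eq:coef}
\|a_v\|_2^2\le\frac{\rho_j^2}{2m}\bigl(Q(v)+\rho_j^2\bigr).
\end{equation}

\textbf{Each level is likely to be expensive.}
Let $T_0=0$ and $T_j=9^jH$ for $j\ge1$.
Since $H\le d^{3/2}$, we have $T_J\le T$.
Period $j$ consists of the rounds in $(T_{j-1},T_j]$, and we put $S_j=H^{-1}\sum_{T_{j-1}<t\le T_j}Q(v_t)$.
Call level $j$ \emph{cheap} if $\sum_{i\le j}4^{i-j}S_i\le\gamma^2$.
We claim that this has probability at most $1/4$.

Condition on all $z_i$ with $i\ne j$, and build an estimator of $z_j$ as follows.
Simulate the policy for $T_j$ rounds.
Abort just before any query that would make the sum of $\|a_{v_t}\|_2^2$ over the current period $i$ exceed $B_i:=4^{j-i}\rho_j^2H/m$.
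After an abort, output $0$.
Otherwise output $\widehat z=(\bar v-u_{-j})/\rho_j$, where $\bar v$ is the average of $v_t$ over period $j$.
By the Cauchy--Schwarz inequality in each period, this protocol satisfies
\[
\sum_t\bigl(\E\|a_{v_t}\|_2^2\bigr)^{1/2}\le\sum_{i\le j}\sqrt{T_iB_i}=\frac H{\sqrt m}\sum_{i\le j}(2/3)^{j-i}\le6m .
\]
If level $j$ is cheap, then $S_i\le4^{j-i}$ for all $i\le j$, and \eqref{eq:coef} shows that there is no abort.
Moreover, period $j$ has at least $T_j/2$ rounds, so convexity gives $Q(\bar v)\le2HS_j/T_j\le2\gamma^2\rho_j^2$.
This says that $\|\widehat z-z_j\|_2^2\le2\gamma^2m$, and the claim follows from Lemma~\ref{lem:smallball}.

\textbf{Summing the levels.}
By Markov's inequality, with probability at least $1/2$ at most $J/2$ levels are cheap.
In that case $\gamma^2J/2\le\sum_j\sum_{i\le j}4^{i-j}S_i\le\frac43\sum_iS_i$, and \eqref{eq:gap} gives
\[
R(T)\ge R(T_J)\ge\frac H4\Bigl(\frac38\gamma^2J-\frac1{4k^2}\Bigr)\ge\frac{\gamma^2HJ}{32}.
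\]
Some fixed value of $(z_1,\ldots,z_J)$ therefore gives this bound with probability at least $1/2$.
The definitions of $H$ and $J$ complete the proof.
\end{proof}

\section{Quantum Multi-Armed Bandits}\label{sec:mab}

\subsection{Algorithm}

Fix $\delta\in(0,1/2]$.
For $1\le n\le K$, let
\[
g=\lceil2^{13}/\delta\rceil,\qquad \eta_n=\Bigl(\frac n{g^2K}\Bigr)^2,\qquad L_n=\lceil\log(1/\eta_n)\rceil .
\]
The \emph{blocks} of a list are its consecutive groups of $g$ entries, the last of which may be shorter.

A \emph{tournament} with parameters $(\tau,\eta)$ reduces a list of arms to one arm, in levels $h=0,1,\ldots$.
As long as two or more arms remain, level $h$ estimates each of them by $\Est(\cdot,2^h\tau,2^{-h}\eta)$.
The winner of a block is its first arm, unless the largest estimate in the block exceeds that arm's estimate by more than $2/(2^h\tau)$.
In that case an arm with the largest estimate wins.
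The winners, in order, form the next list.

\begin{algorithm}[H]
\caption{\GElim}
Set $A\gets\{1,\ldots,K\}$. In each phase $\ell=0,1,2,\ldots$, with $\tau=2^\ell$ and $n=|A|$:
\begin{enumerate}[nosep]
\item List $A$ in uniformly random order. Let the pivot $p$ be the winner of a tournament on this list with parameters $(\tau,\eta_n)$.
\item Compute fresh estimates $y_i\gets\Est(i,\tau,\eta_n)$ for all $i\in A$.
\item For each block of the list, let $a$ be an arm of the block minimizing $y_a$, and run $\Gate(a,p,\tau,L_n)$. If it fires, remove from $A$ all arms $i$ of the block with $y_i<y_p-2/\tau$.
\end{enumerate}
\end{algorithm}

\subsection{Regret Analysis}

\begin{theorem}[Regret of \GElim]\label{thm:mab-ub}
On every $K$-armed instance, \GElim{} satisfies $R(\infty)=O(K\log(1/\delta))$ with probability at least $1-\delta$.
\end{theorem}

Fix an optimal arm $i^\star$.
We first analyze one phase.

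\begin{lemma}[One phase]\label{lem:phase}
Condition on the history before a phase in which $i^\star\in A$, and let $X=\tau\sum_{i\in A}\Delta(i)$.
\begin{enumerate}[label=(\alph*),nosep]
\item Each $i\in A$ with $\tau\Delta(i)\ge16$ survives with probability at most $q:=4g^{-3}$.
\item Arm $i^\star$ is removed with probability at most $48X/(gK)$.
\item The regret of the phase is at most $O(L_nX)+V$, where $V\ge0$ and $\E V=O(L_nX/g)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\eta=\eta_n$, $L=L_n$, and $\bar\Delta=X/(n\tau)$ for the average active gap.
Suppose that all estimates in a block at level $h$ are accurate, which fails with probability at most $g\eta2^{-h}$.
Then the winner's mean is at least that of the first arm, and is within $4/(2^h\tau)$ of the best mean in the block.
Given the members of the block, the expected gap of its winner is thus at most the gap of its first arm plus $g\eta2^{-h}$ times the sum of its gaps.
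Each position in the initial list has expected gap $\bar\Delta$.
By induction, the arm $v$ in any fixed position at any level, including the pivot, satisfies
\begin{equation}\label{eq:pivot}
\E\Delta(v)\le\bar\Delta\prod_{h\ge0}(1+g^2\eta2^{-h})\le2\bar\Delta .
\end{equation}

(a) Follow the block containing $i^\star$, then the block containing its winner, and so on.
Except with probability $2g\eta$, all their estimates are accurate, and then $\Delta(p)\le8/\tau$.
Except with probability $(g+1)\eta$, the Step~2 estimates of $p$ and of the block of $i$ are accurate.
On these events $y_p-y_i\ge6/\tau$, and the arm $a$ chosen in that block has $\mu(p)-\mu(a)\ge6/\tau$.
The gate is then silent with probability at most $\eta$.
So $i$ survives with probability at most $4g\eta\le q$.

(b) Condition on the list and the pivot, and let $\mathcal B$ be the block of $i^\star$.
Removal of $i^\star$ requires $y_{i^\star}$ or $y_p$ to be inaccurate, which has probability at most $2\eta$.
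It also requires the gate of $\mathcal B$ to fire.
Since $\min\{1,30Lx^2\}\le6\sqrt L|x|$, this has probability at most $6\sqrt L\,\tau\bigl(\Delta(p)+\sum_{i\in\mathcal B}\Delta(i)\bigr)$, whatever the estimates are.
Any other given arm lies in $\mathcal B$ with probability at most $2g/n$.
Averaging, and using \eqref{eq:pivot} and $\eta L\le1$, bounds the probability of removal by
\[
12\eta\sqrt L\,\tau(2+2g)\bar\Delta\le48g\sqrt\eta\,X/n=48X/(gK).
\]

(c) Let $V$ be the regret from tournament levels $h\ge1$ and from the pivot's side of all gates but the first.
The rest of the phase selects each active arm $O(\tau L)$ times, and so costs $O(LX)$.
If level $h$ is played, it has at most $2n/g^h$ arms, each selected $O(2^h\tau(L+h))$ times.
There are at most $n/g$ gates after the first.
By \eqref{eq:pivot}, $\E V=O(\tau Ln\bar\Delta/g)=O(LX/g)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mab-ub}]
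Let $n_\ell$ be the size of the active set in phase $\ell$.
Let $X_\ell,V_\ell$ be as in Lemma~\ref{lem:phase} if $i^\star$ is active at the start of that phase, and zero otherwise.

For a suboptimal arm $i$, let $\ell_i$ be the first $\ell$ with $2^\ell\Delta(i)\ge16$, so that $2^{\ell_i}\Delta(i)<32$.
Let $s_i$ count the phases after $\ell_i$ that start with both $i$ and $i^\star$ active.
Put $s_i=0$ for optimal arms.
The total contribution of arm $i$ to $\sum_\ell X_\ell$ is at most $64\cdot2^{s_i}$.
By part (a), $\Pr[s_i\ge k]\le q^k$.
Thus $W:=\sum_i4^{s_i}\ge K$ satisfies $\E[W-K]\le K\sum_{k\ge1}(4q)^k\le8qK$.
In particular,
\begin{equation}\label{eq:W}
\sum_\ell X_\ell\le64W,\qquad \E W\le2K,\qquad \Pr[W>2K]\le8q .
\end{equation}

Rank the arms by decreasing time of removal, with arms that are never removed first.
While the arm of rank $k$ is active, $n_\ell\ge k$ and hence $L_{n_\ell}\le L_k$.
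Since $\sum_{k\le K}\log^2(K/k)\le2K$, we have $\sum_kL_k^2=O(K\log^2(1/\delta))$.
By the Cauchy--Schwarz inequality and $W\ge K$,
\begin{equation}\label{eq:LX}
\sum_\ell L_{n_\ell}X_\ell\le64\Bigl(\sum_kL_k^2\Bigr)^{1/2}\sqrt W=O(W\log(1/\delta)).
\end{equation}

By part (b) and \eqref{eq:W}, the probability that $i^\star$ is ever removed is at most $6144/g$.
By part (c), \eqref{eq:W} and \eqref{eq:LX}, $\E\sum_\ell V_\ell=O(K\log(1/\delta)/g)$.
Markov's inequality gives $\sum_\ell V_\ell=O(K\log(1/\delta))$ except with probability $1/g$.
Outside these two events and $\{W>2K\}$, part (c) and \eqref{eq:LX} give $R(\infty)=O(K\log(1/\delta))$.
The three events have total probability at most $6145/g+32/g^3\le\delta$.
\end{proof}

\section{Quantum Linear Bandits with Integer Actions}\label{sec:lin}

Let $\cA\subseteq\{-M,\ldots,M\}^d$ and $\delta\in(0,1/2]$.
After increasing $d$ by one, we may assume that $d\ge2$ and that every action has first coordinate $1$.
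Constants, and hence the gap function $\Delta$, are then linear functions of the action.
For a sufficiently large universal constant $C_0$, set
\[
\Lambda=d\log(2dM),\qquad L=\lceil C_0\log(\Lambda/\delta)\rceil,\qquad n=32dL .
\]

\subsection{Tilted Optimal Designs}

Let $A\subseteq\cA$ be nonempty, with $r=r(A)=\dim\spn(A)$.
A \emph{design} is a distribution $\pi$ on $A$.
Its information matrix $V_\pi=\E_{x\sim\pi}xx^\top$ is the $r\times r$ matrix written in a basis of the lattice $\mathbb Z^d\cap\spn(A)$.
The determinant does not depend on the choice of lattice basis.
Define
\[
\Phi(A)=\max_\pi\log\det V_\pi,\qquad D_A(\pi)=\Phi(A)-\log\det V_\pi\in[0,\infty].
\]
For a linear function $f$, let $f(\pi)$ and $\|f\|_\pi$ be its mean and standard deviation under $\pi$, and let $\osc_Af=\max_Af-\min_Af$.
The \emph{tilted design} $\pi_A[f]$ is a minimizer of $f(\pi)+D_A(\pi)$.

\begin{lemma}[Tilted designs]\label{lem:design}
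Let $\pi=\pi_A[f]$, and let $g$ be linear.
\begin{enumerate}[label=(\alph*),nosep]
\item For all $x\in A$, $x^\top V_\pi^{-1}x\le d+\osc_Af$.
\item If $f=0$, then $\osc_Ag\le2\sqrt d\,\|g\|_\pi$.
\item If $D_A(\pi')<\infty$, then $|g(\pi')-g(\pi)|^2\le\|g\|_\pi^2\bigl(f(\pi')+D_A(\pi')-f(\pi)-D_A(\pi)\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Differentiating the objective from $\pi$ toward the point mass at $x$ gives
\begin{equation}\label{eq:kkt}
x^\top V_\pi^{-1}x\le r+f(x)-f(\pi),
\end{equation}
which proves (a).
Choose linear coordinates $x=(1,\xi)$ in which $\xi$ has mean zero and covariance $I_{r-1}$ under $\pi$.
Then $x^\top V_\pi^{-1}x=1+\|\xi\|_2^2$, and $g(x)=g(\pi)+b^\top\xi$ with $\|b\|_2=\|g\|_\pi$.
This gives (b).

Let $\xi$ have mean $v$ and covariance $\Sigma$ under $\pi'$.
Averaging \eqref{eq:kkt} gives $f(\pi')-f(\pi)\ge\|v\|_2^2+\tr\Sigma-(r-1)$.
Also $D_A(\pi')-D_A(\pi)=-\log\det\Sigma\ge(r-1)-\tr\Sigma$.
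The two differences therefore sum to at least $\|v\|_2^2$.
Since $g(\pi')-g(\pi)=b^\top v$, part (c) follows.
\end{proof}

We would like to use the designs $\pi_A[\beta\Delta]$ for doubling values of $\beta$.
The next lemma shows that estimates of $\Delta$ suffice, with each error measured only under the design that was just used.

\begin{lemma}[Path following]\label{lem:path}
Let $\beta_k=2^k\beta_0>0$, and let $g_0,\ldots,g_{m-1}$ be linear.
Put $\pi_0=\pi_A[0]$, $\pi_{k+1}=\pi_A[2g_k]$ and $e_k=\|g_k-\beta_k\Delta\|_{\pi_k}$.
For every design $\pi$ on $A$,
\[
\sum_{k=0}^m\beta_k\Delta(\pi_k)\le4(m+1)\bigl(\beta_m\Delta(\pi)+D_A(\pi)\bigr)+4\beta_0^2\|\Delta\|_{\pi_0}^2+32\sum_{k<m}e_k^2 .
\]
\end{lemma}

\begin{proof}
We consider only designs with $D_A<\infty$.
Let $F_k(\pi)=\beta_k\Delta(\pi)+D_A(\pi)$, which is nonnegative and nondecreasing in $k$.
Let $G_k(\pi)\ge0$ be the value at $\pi$ of the objective defining $\pi_k$, minus its minimum.
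Put $E_0=\beta_0^2\|\Delta\|_{\pi_0}^2$ and $E_k=E_{k-1}/2+8e_{k-1}^2$.
We prove by induction that, for all $\pi$,
\begin{equation}\label{eq:ind}
G_k(\pi)+\tfrac12F_k(\pi_k)\le2F_k(\pi)+E_k .
\end{equation}

For $k=0$ we have $G_0=D_A\le F_0$.
Lemma~\ref{lem:design}(c) gives $F_0(\pi_0)\le\beta_0\Delta(\pi)+\sqrt{E_0D_A(\pi)}\le F_0(\pi)+E_0/4$, so \eqref{eq:ind} holds.

For $k\ge1$, let $\psi=2g_{k-1}-\beta_k\Delta$, so that $\|\psi\|_{\pi_{k-1}}=2e_{k-1}$.
Apply Lemma~\ref{lem:design}(c) at $\pi_{k-1}$ to both $\pi$ and $\pi_k$, and use $2e_{k-1}\sqrt G\le G/4+4e_{k-1}^2$.
This yields
\begin{align*}
G_k(\pi)+F_k(\pi_k)&=F_k(\pi)+\psi(\pi)-\psi(\pi_k)\\
&\le F_k(\pi)+\tfrac14G_{k-1}(\pi)+\tfrac14G_{k-1}(\pi_k)+8e_{k-1}^2\\
&\le\tfrac32F_k(\pi)+\tfrac12F_k(\pi_k)+E_k .
\end{align*}
The last step uses $G_{k-1}\le2F_k+E_{k-1}$, from the induction hypothesis.
This proves \eqref{eq:ind}.
It follows that $\beta_k\Delta(\pi_k)\le4F_m(\pi)+2E_k$, and the recursion gives $\sum_kE_k\le2E_0+16\sum_ke_k^2$.
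\end{proof}

\subsection{Scales, Volumes and Flags of Integer Action Sets}

Integrality enters through three bounds.
Let $J_{\max}$ be the largest integer $J$ with $2^J\le(2JM+1)^d$, so that $J_{\max}=O(\Lambda)$.

\begin{lemma}[Few scales]\label{lem:scales}
If $x_1,\ldots,x_J\in\cA$ have positive gaps and $\Delta(x_{j+1})\le\Delta(x_j)/2$ for $j<J$, then $J\le J_{\max}$.
\end{lemma}

\begin{proof}
The $2^J$ subset sums of the gaps are distinct.
Since $\Delta$ is linear, so are the subset sums of the vectors $x_j$, and these lie in $\{-JM,\ldots,JM\}^d$.
\end{proof}

\begin{lemma}[Volume potential]\label{lem:volume}
Let $\Psi(A)=\Phi(A)+2r(A)\log d$.
Then $0\le\Psi(A)=O(\Lambda)$.
For every nonempty $A'\subseteq A$, there is a design $\pi$ on $A$ with
\[
\pi(A\setminus A')\le1/d,\qquad D_A(\pi)\le\Psi(A)-\Psi(A')+2 .
\]
\end{lemma}

\begin{proof}
The uniform design on $r$ independent actions has determinant at least $r^{-r}$, so $\Psi\ge0$.
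In orthonormal coordinates every design has determinant at most $(dM^2)^r$.
Passing to lattice coordinates divides this by a Gram determinant, which is a positive integer.
Hence $\Psi=O(\Lambda)$.

Choose $k=r(A)-r(A')$ actions of $A$ that together with $A'$ span $\spn(A)$.
Give each weight $d^{-2}$, and distribute the remaining weight $1-k/d^2\ge1-1/d$ according to $\pi'=\pi_{A'}[0]$.
Extend a basis of $\mathbb Z^d\cap\spn(A')$ to a basis of $\mathbb Z^d\cap\spn(A)$.
In this basis $V_\pi=BB^\top$, where
\[
B=\begin{pmatrix}\bigl((1-k/d^2)V_{\pi'}\bigr)^{1/2}&*\\0&Z/d\end{pmatrix}
\]
and $Z$ is a nonsingular $k\times k$ integer matrix.
Thus $\log\det V_\pi\ge\Phi(A')+d\log(1-1/d)-2k\log d$.
The claim follows from $d\log(1-1/d)\ge-2$.
\end{proof}

\begin{lemma}[Few chains]\label{lem:chains}
There are a number $U=e^{O(\Lambda)}$ and a family $\mathcal C$ of $e^{O(\Lambda)}$ tuples of linear functions, depending only on $\cA$, with the following properties.
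Each tuple has at most $d$ members, and each member maps $\cA$ into $\{0\}\cup[1,U]$.
Every gap function equals $\sum_i\lambda_is_i$ on $\cA$ for some $(s_i)\in\mathcal C$ and some reals $\lambda_i>0$.
\end{lemma}

\begin{proof}
Let $r=r(\cA)$; the case $r=1$ is trivial.
Project onto $r$ coordinates, including the first, so that the projection is injective on $\spn(\cA)$.
Then $\mathcal P=\operatorname{conv}(\cA)$ is a full-dimensional polytope in $\{1\}\times[-M,M]^{r-1}$ with integer vertices.

For each nonempty face $F$, fix $\dim F+1$ affinely independent vertices of $F$.
Their average $c_F$ lies in the relative interior of $F$.
A \emph{flag} is a chain $F_0\subset\cdots\subset F_{r-1}=\mathcal P$ with $\dim F_i=i$.
The simplices $\operatorname{conv}(c_{F_0},\ldots,c_{F_{r-1}})$, one for each flag, form a barycentric subdivision of $\mathcal P$, so their interiors are disjoint.
The vectors $(i+1)c_{F_i}$ are integral and independent, so each simplex has volume at least $1/(r!\,(r-1)!)$.
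There are thus at most $(r!)^2(2M)^r$ flags.
Every chain of nonempty faces is contained in a flag, so there are $e^{O(\Lambda)}$ such chains, and in particular $e^{O(\Lambda)}$ facets.

For a facet with affinely independent vertices $v_1,\ldots,v_{r-1}$, take $x\mapsto\pm\det(x,v_1,\ldots,v_{r-1})$, with the sign that makes it nonnegative on $\mathcal P$.
Its values on $\cA$ are integers at most $r!M^r$.
For a proper nonempty face $F$, let $s_F$ be the sum of these functions over the facets containing $F$.
On $\mathcal P$, it vanishes exactly on $F$, and its values on $\cA$ are integers bounded by some $U=e^{O(\Lambda)}$.
Let $\mathcal C$ consist of the tuples $(s_F)$ indexed by chains of proper nonempty faces, including the empty chain.

Let $f$ be linear with $\min_{\cA}f=0$ and not identically zero on $\cA$.
Let $F$ be the face on which it vanishes, and let $\lambda=\min_{x\in\cA\setminus F}f(x)/s_F(x)>0$.
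Then $f-\lambda s_F$ is nonnegative on $\mathcal P$ and vanishes on a strictly larger face.
Starting from $f=\Delta$ and repeating at most $r-1$ times gives the decomposition.
\end{proof}

\subsection{Elimination with Gates and Tilted Designs}

The algorithm works in epochs, each of which at least halves the largest active gap.
An epoch first waits for a gate to fire and then runs a few estimation phases.
We number the phases $p=1,2,\ldots$ across all epochs.
Phase $p$ has an active set $A^{(p)}$ and a parameter $\beta_p>0$, both known at its start.
We will show that, with high probability, at most $P=2LJ_{\max}$ phases ever occur.

\paragraph{A finite class of predictors.}
The coefficients in Lemma~\ref{lem:chains} range over infinitely many scales.
We obtain a finite class by encoding each coefficient relative to the first phase in which it matters.
Let $\iota=1/(dn)$, and let $\mathcal K$ be the set of numbers $(\iota/U)(1+\iota)^a\le d$ with $a=0,1,2,\ldots$.
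A predictor $h\in\cH$ consists of a tuple $(s_i)\in\mathcal C$ and, for each $i$, a pair $(p_i,\kappa_i)\in(\{1,\ldots,P\}\cup\{\infty\})\times\mathcal K$.
Its prediction of $\beta_p\Delta$ is
\[
g_p^h=\beta_p\sum_{i:\,p_i\le p}\frac{\kappa_i}{\beta_{p_i}}\,s_i ,
\]
except that we set $g_p^h=0$ if this function exceeds $d/2$ somewhere on $A^{(p)}$.
Thus $g_p^h$ is known at the start of phase $p$, and $0\le g_p^h\le d/2$ on $A^{(p)}$.

\begin{lemma}[A good predictor]\label{lem:expert}
We have $\log|\cH|=O(\Lambda L)$.
Consider a run with at most $P$ phases, in which $\beta_p\Delta\le d/2$ on $A^{(p)}$ for every $p$.
Then some $h^\star\in\cH$, depending on the run, satisfies $|g_p^{h^\star}-\beta_p\Delta|\le2/n$ on $A^{(p)}$ for every $p$.
\end{lemma}

\begin{proof}
Both $P$ and $|\mathcal K|$ are polynomial in $\Lambda L$, so $\log|\cH|\le O(\Lambda)+d\log((P+1)|\mathcal K|)=O(\Lambda L)$.

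Write $\Delta=\sum_i\lambda_is_i$ by Lemma~\ref{lem:chains}.
Let $p_i$ be the first phase with $\beta_p\lambda_i\max_{A^{(p)}}s_i\ge\iota$, or $\infty$ if there is none.
If $p_i$ is finite, this maximum lies in $[1,U]$.
Since $\lambda_is_i\le\Delta$ on $\cA$, we get $\iota/U\le\beta_{p_i}\lambda_i\le d/2$.
Let $\kappa_i$ be $\beta_{p_i}\lambda_i$ rounded down to $\mathcal K$; if $p_i=\infty$, choose $\kappa_i$ arbitrarily.
The resulting prediction is at most $\beta_p\Delta$, so it is never replaced by zero.
On $A^{(p)}$, the omitted terms contribute at most $d\iota$ to the error, and rounding contributes at most $\iota\beta_p\Delta\le d\iota/2$.
\end{proof}

In the algorithm, $\mathsf P$ denotes the orthogonal projection of $\mathbb R^n$ onto the vectors with coordinate sum zero.

\begin{algorithm}[H]
\caption{\TElim}
Set $A\gets\cA$ and $p\gets0$, and let $W_0$ be uniform on $\cH$. Repeat the following epoch.
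\begin{enumerate}[nosep]
\item \emph{Wait.} Set $\pi\gets\pi_A[0]$, and draw $x_1,x_1',\ldots,x_n,x_n'$ independently from $\pi$.
For $\tau=1,2,4,\ldots$, run $\Gate(x_i,x_i',\tau,L)$ for all $i\le n$. Stop at the first $\tau$ for which some gate fires.
\item \emph{Run phases,} starting from this $\tau$.
\begin{enumerate}[nosep]
\item Set $p\gets p+1$, $A^{(p)}\gets A$, $\beta_p\gets\sqrt d\,\tau/96$ and $\epsilon\gets2\sqrt d/\tau$.
\item Draw fresh independent $x_1,\ldots,x_n\sim\pi$, and set $y_i\gets\Est(x_i,\tau,e^{-L}/n)$.
\item Let $Y_p=-\mathsf P(\tau y_i)_{i\le n}$ and $a_p^h=\mathsf P(\tau g_p^h(x_i)/\beta_p)_{i\le n}$.
Define the distribution $W_p(h)\propto W_{p-1}(h)\exp(-\|Y_p-a_p^h\|_2^2/4)$, and draw $h_p\sim W_p$.
\item Let $\widetilde\mu$ be a linear least-squares fit to the pairs $(x_i,y_i)$.
If $\osc_A\widetilde\mu\ge10\epsilon$, set $A\gets\{x\in A:\widetilde\mu(x)\ge\max_A\widetilde\mu-2\epsilon\}$ and end the epoch.
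\item Otherwise set $\pi\gets\pi_A[2g_p^{h_p}]$ and $\tau\gets2\tau$, and return to (a).
\end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}[Regret of \TElim]\label{thm:lin-ub}
On every instance with action set $\cA$, with probability at least $1-\delta$,
\[
R(\infty)=O\Bigl(d^{3/2}\log(2dM)\,\log^4\frac{d\log(2dM)}\delta\Bigr).
\]
\end{theorem}

\begin{proof}
Steps~1--3 show that elimination is correct and that there are few phases, regardless of the quality of the predictions.
Step~4 bounds the total prediction error, and Step~5 uses it to bound the regret.

We analyze an ideal run in which every call to \Est{} returns the variable $y^\circ$ of Lemma~\ref{lem:est}.
The actual run can be coupled to agree with it until phase $P+1$ begins, except with probability $Pe^{-L}$.
In Steps~1 and~2 we consider an epoch whose active set $A$ contains an optimal action, and write $w=\max_A\Delta=\osc_A\mu$.
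If $w=0$, no gate ever fires and no further regret is incurred, so assume that $w>0$.

\textbf{Step 1: waiting.}
Let $\pi_0=\pi_A[0]$ and $\sigma=\|\Delta\|_{\pi_0}$.
By Lemma~\ref{lem:design}(b), $\sigma\le w\le2\sqrt d\,\sigma$.
Put $z_i=\mu(x_i)-\mu(x_i')$.
Let $\tau_0$ be the value at which waiting stops, and let $\tau^+\ge1$ be the least power of two with $n(\tau^+\sigma)^2\ge1$.
Each of the following events fails with probability at most $e^{-L}$.
\begin{enumerate}[label=(W\arabic*)]
\item $\sum_iz_i^2\ge n\sigma^2$. Indeed, $\E z_i^2=2\sigma^2$ and $z_i^2\le4d\sigma^2$, so the Chernoff bound gives failure probability at most $e^{-n/(16d)}$.
\item $\sum_i(\Delta(x_i)+\Delta(x_i'))\le4n\Delta(\pi_0)+wL$. This follows from Markov's inequality and $\E e^{\Delta(x)/w}\le e^{2\Delta(\pi_0)/w}$.
\item If (W1) holds, then $\tau_0\le\tau^+$. By Lemma~\ref{lem:gate}, all gates are silent at $\tau^+$ with probability at most $\exp(-L\sum_i\min\{1,(\tau^+z_i)^2\})\le e^{-L}$.
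\item $\tau_0w>e^{-L}$. Summing $30nL\tau^2w^2$ over all dyadic $\tau\le e^{-L}/w$ gives at most $40nLe^{-2L}\le e^{-L}$.
\end{enumerate}
On these events, either $\tau_0=1$ or $\tau_0\sigma<2/\sqrt n$.
Hence
\begin{equation}\label{eq:start}
e^{-L}<\tau_0w\le1,\qquad d\tau_0^2\sigma^2\le1+dw^2 .
\end{equation}

\textbf{Step 2: phases.}
Every tilt has oscillation at most $d$ on $A$.
By Lemma~\ref{lem:design}(a), the design $\pi$ of any phase has $x^\top V_\pi^{-1}x\le2d$ on $A$.
Each of the following events fails with conditional probability at most $e^{-L}$.
\begin{enumerate}[label=(P\arabic*)]
\item $\widehat V:=\frac1n\sum_ix_ix_i^\top\succeq V_\pi/2$. The matrix Chernoff bound \citep{tropp} bounds the failure probability by $de^{-n/(8G)}$ whenever $x^\top V_\pi^{-1}x\le G$, and here $G=2d$.
\item $\sum_i\Delta(x_i)\le2n\Delta(\pi)+wL$, as in (W2).
\end{enumerate}
In the ideal run, $|y_i-\mu(x_i)|\le1/\tau$.
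Least squares projects the error vector, so $\frac1n\sum_i(\widetilde\mu-\mu)(x_i)^2\le\tau^{-2}$.
On (P1) we have $x^\top\widehat V^{-1}x\le4d$, and the Cauchy--Schwarz inequality gives $|\widetilde\mu-\mu|\le\epsilon$ on $A$.

If the epoch ends, then $w\ge8\epsilon$.
All optimal actions in $A$ survive, and every survivor has gap at most $4\epsilon\le w/2$.
If the epoch continues, then $w\le12\epsilon$ and $\epsilon$ is halved.
Together with \eqref{eq:start}, this shows that every phase has $w\le24\epsilon$, that is,
\begin{equation}\label{eq:inv}
\tau w\le48\sqrt d,\qquad\beta_pw\le d/2 .
\end{equation}
By \eqref{eq:start} and \eqref{eq:inv}, the epoch has at most $1+\log_2(48\sqrt d\,e^L)\le2L$ phases.
By (P2) and \eqref{eq:inv}, a phase $p$ with design $\pi^{(p)}$ has regret
\begin{equation}\label{eq:cost}
O(\tau L)\bigl(n\Delta(\pi^{(p)})+wL\bigr)=O(\sqrt d\,L^2)\bigl(\beta_p\Delta(\pi^{(p)})+1\bigr).
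\end{equation}
By (W2) and a geometric sum over $\tau\le\tau_0$, the regret of waiting obeys the same bound as the first phase of the epoch.

\textbf{Step 3: the number of epochs.}
Until one of the listed events fails, an optimal action stays active and $w$ at least halves in each epoch.
By Lemma~\ref{lem:scales}, up to that point there are at most $J_{\max}$ epochs with $w>0$, and hence at most $P$ phases.
A first failure therefore occurs with probability at most $(4J_{\max}+2P)e^{-L}$.
If there is no failure, then after $J\le J_{\max}$ epochs all active actions are optimal, and the algorithm waits forever at no cost.

\textbf{Step 4: prediction error.}
In phase $p$, let $a_p=\mathsf P(\tau\Delta(x_i))_{i\le n}$, $u_p^h=a_p^h-a_p$ and $\zeta_i=\tau(\mu(x_i)-y_i)$.
Then $Y_p=a_p+\mathsf P\zeta$.
Given the past and $x_1,\ldots,x_n$, the $\zeta_i$ are independent, have mean zero, and lie in $[-1,1]$.
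Define
\[
\Gamma_p(h)=\exp\bigl(\tfrac12\langle\zeta,u_p^h\rangle-\tfrac14\|u_p^h\|_2^2\bigr),\qquad Z_p=\sum_hW_{p-1}(h)\Gamma_p(h).
\]
Expanding the square in the update gives $W_p(h)=W_{p-1}(h)\Gamma_p(h)/Z_p$.
Average first over $h_p$ and then over $\zeta$.
Under the same conditioning, Hoeffding's lemma gives
\[
\E\Bigl[Z_p\,e^{\|u_p^{h_p}\|_2^2/8}\Bigr]=\sum_hW_{p-1}(h)\,\E\,e^{\langle\zeta,u_p^h\rangle/2-\|u_p^h\|_2^2/8}\le1 .
\]
The running product of these variables is thus a nonnegative supermartingale.
By Ville's maximal inequality it never exceeds $e^L$, except with probability $e^{-L}$.

Assume this event, and that no failure occurs in Step~3.
By \eqref{eq:inv}, Lemma~\ref{lem:expert} provides a predictor $h^\star$, and $\|u_p^{h^\star}\|_2\le192/\sqrt n$ for all $p$.
Since $\|\zeta\|_2\le\sqrt n$, we have $\log\Gamma_p(h^\star)\ge-O(1)$.
On every run, $\prod_pZ_p=|\cH|^{-1}\sum_h\prod_p\Gamma_p(h)$, so we may keep just the term $h^\star$ even though it depends on the run.
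It follows that
\[
\tfrac18\sum_p\|u_p^{h_p}\|_2^2\le L+\log|\cH|+O(P)=O(\Lambda L).
\]
Constants are linear, so (P1) implies that the sample variance of any linear function is at least half its variance under $\pi^{(p)}$.
Hence $e_p:=\|g_p^{h_p}-\beta_p\Delta\|_{\pi^{(p)}}$ satisfies $\|u_p^{h_p}\|_2^2\ge\frac n2\cdot\frac{96^2}d\,e_p^2\ge e_p^2$, and
\begin{equation}\label{eq:err}
\sum_pe_p^2=O(\Lambda L).
\end{equation}

\textbf{Step 5: total regret.}
Let $A_j$ and $w_j$ be the active set and largest gap in epoch $j$.
For $j>J$, let $A_j$ be the final active set and $w_j=0$.
Put $b=\lceil\log_2d\rceil$.
For $j\le J$, Lemma~\ref{lem:volume} with $A'=A_{j+b}$ gives a design $\pi$ on $A_j$ with
\[
\Delta(\pi)\le w_{j+b}+w_j/d\le2w_j/d,\qquad D_{A_j}(\pi)\le\Psi(A_j)-\Psi(A_{j+b})+2 .
\]
By \eqref{eq:inv}, $\beta_p\Delta(\pi)\le1$ throughout epoch $j$.
Lemma~\ref{lem:path} and \eqref{eq:start} now give
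\[
\sum_{p\text{ in epoch }j}\beta_p\Delta(\pi^{(p)})\le8L\bigl(3+\Psi(A_j)-\Psi(A_{j+b})\bigr)+4(1+dw_j^2)+32\sum_{p\text{ in epoch }j}e_p^2 .
\]
Sum over $j\le J$.
The potential differences telescope to at most $b\max\Psi=O(\Lambda L)$, and $\sum_jw_j^2\le4/3$.
With \eqref{eq:err}, we obtain $\sum_p(\beta_p\Delta(\pi^{(p)})+1)=O(\Lambda L^2)$.
By \eqref{eq:cost}, $R(\infty)=O(\sqrt d\,\Lambda L^4)$, as claimed.
Including the coupling, the total failure probability is at most $(4J_{\max}+3P+1)e^{-L}\le\delta$ for $C_0$ large enough.
\end{proof}

\begin{remark}[Computation]
\TElim{} maintains exponentially many weights, and we do not claim that it is computationally efficient.
If every tilt is set to zero, the weights are not needed.
Then \eqref{eq:inv} and \eqref{eq:cost} still give $R(\infty)=\widetilde O(d^{5/2}\log(2M))$ with probability at least $1-\delta$.
\end{remark}

\section{Conclusion}

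Whether quantum bandit regret can be independent of the horizon depends on how regret is measured.
Its expectation must grow, but at any fixed confidence it can be bounded for all time, uniformly in the gaps.
The optimal bound is $\Theta(K\log(1/\delta))$ for $K$ arms and $\widetilde\Theta(d^{3/2}\log(2M))$ for linear bandits with integer actions of magnitude at most $M$.

Three questions remain.
The first is to close the polylogarithmic gap for linear bandits, including the dependence on $\delta$.
The second is to attain the $d^{3/2}$ rate efficiently from a linear optimization oracle for $\cA$.
The third is to determine the best fixed-confidence regret of policies that must measure their entire state before changing arms, since such policies cannot run our gate.

\appendix
\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $|\psi\rangle=\mathcal V_a|0\rangle$ and $Q=(2|\psi\rangle\langle\psi|-I)(I-2\Pi)$.
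The state $|\psi\rangle$ is a superposition of orthogonal eigenvectors of $Q$ with phases $\pm\phi$, where $\cos\phi=1-2\mu(a)$ \citep{bhmt}.
Put $\gamma_0=1/(2\tau)$.
Repeating phase estimation on the same register determines an eigenphase to within $\gamma_0$ on the circle, except with probability $\eta$, using $O(\tau\log(1/\eta))$ controlled applications of the unitary.
The procedure preserves eigenvectors, so we may condition on a phase $\phi'\in\{\phi,-\phi\}$.

Draw a uniform angle $\vartheta$ and an independent uniform sign $s$.
Run this procedure for $e^{i\vartheta}Q^s$ on $|\psi\rangle$, call the result $\chi$, and set $\widehat\phi=s(\chi-\vartheta)$.
The phase being estimated is $s\phi'+\vartheta$, which is uniform and independent of $s$.
Hence $\widehat\phi=\phi'+\zeta$ modulo $2\pi$, where $\zeta$ has a known symmetric law that does not depend on $\phi'$, and $\Pr[|\zeta|>\gamma_0]\le\eta$.

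Let $\zeta^\circ$ have the law of $\zeta$ conditioned on $|\zeta|\le\gamma_0$, coupled to equal $\zeta$ on that event.
Put $c=\E\cos\zeta^\circ\in[1-\gamma_0^2/2,1]$.
Define the output $y$ and its companion by
\[
y=\frac12\Bigl(1-\frac{\cos\widehat\phi}c\Bigr),\qquad
y^\circ=\frac12\Bigl(1-\frac{\cos(\phi'+\zeta^\circ)}c\Bigr).
\]
Then $\Pr[y\ne y^\circ]\le\eta$.
By symmetry, $\E\cos(\phi'+\zeta^\circ)=c\cos\phi$, so $\E y^\circ=\mu(a)$.
Finally, $|y^\circ-\mu(a)|\le(\gamma_0+\gamma_0^2/2)/(2c)\le1/\tau$. \qed

\end{document}
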